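# The Worst-Case Learning Slowdown Caused by Congestion on Service Platforms

Claude

*Autonomous unpublished manuscript*

We ask how much queueing can slow down learning on a service platform. Jobs arrive in Poisson streams and are booked on arrival with a server and a service option. They are served in first-come, first-served order, one per slot at each server, and then reveal a Bernoulli reward. Total capacity exceeds total demand. For each job-server pair, the mean reward is an unknown function of the option, bounded away from zero and taken from an arbitrary known class. Suppose this class can be learned with regret $\tilde O(T^\gamma)$, $1/2\le\gamma<1$, in an ordinary bandit problem. We show that the platform keeps this rate if rewards are revealed at booking, and attains $\tilde O(T^{(1+\gamma)/(3-\gamma)})$ if they are revealed at completion. We then construct a class and a two-server platform, with a critically loaded better server, on which no policy improves the latter exponent. Thus congestion can turn $\sqrt T$ regret into $T^{3/5}$ and, up to logarithms, into nothing worse. The underlying result concerns stochastic bandits. For every such class with $\gamma=1/2$, a feedback delay $d\le T$ permits regret $\tilde O(d^{1/4}\sqrt T+d)$, and for some class this is optimal up to logarithms.

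*Key words:* service platforms; matching; online learning; delayed feedback; structured bandits; queueing

## 1. Introduction

An appointment-based platform makes its decisions when a job is booked, but finds out how good they were only after the job has been served. In between, the job waits. Long queues keep the best servers busy, which raises the payoff. They also make the platform act on old information.

Online healthcare is one example. A booking names a physician, and it may also fix a service option, such as a consultation protocol assembled from many small choices. The platform has to learn which physicians suit which patients and which protocols work. Every trial of a new protocol joins the back of a physician's queue.

Sun and Zhao modeled such a platform, without service options, as a multi-class queueing system with unknown rewards. They gave a regret bound of order $\sqrt T(\log T)^{3/2}$ and concluded from one of its terms that queueing delays slow down learning and thereby reduce profit. An upper bound cannot establish this conclusion, and theirs is within logarithmic factors of the rate for a bandit with no queue at all. Two questions remain. Is there a stationary environment in which every policy pays a polynomial price for learning through a queue? If so, how high can the price be?

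We answer both. We keep the arrivals, queues and benchmark of Sun and Zhao, including the assumptions that capacity exceeds demand and that Bernoulli mean rewards have a known positive lower bound. Each booking also carries an option, and the mean reward of each job-server pair is an unknown function of that option from a class $\mathcal F$. We assume only that $\mathcal F$ can be learned with regret $\tilde O(T^\gamma)$, for some $\gamma\in[1/2,1)$, when there is no queue and no delay. To isolate the slowdown, we compare the platform with a copy that has the same queues but sees each reward at booking.

The copy attains regret $\tilde O(T^\gamma)$. Our main results (Theorems 2 and 3) show that the worst-case regret of the real platform, over such classes and over arrival rates, is
$$\tilde\Theta\big(T^{(1+\gamma)/(3-\gamma)}\big).$$
The upper bound holds for all such classes and arrival rates. The lower bound holds for a class with a very large menu of options, on a platform where demand equals the capacity of the best server. For $\gamma=1/2$ the rate is $T^{3/5}$, and it is attained with queues of order at most $T^{2/5}$.

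The main ingredient is a result on bandits with a fixed delay $d$. Delay is known to add to the regret in finite and linear stochastic bandits, and to multiply it by $\sqrt d$ in adversarial problems. For Bernoulli reward classes as above with $\gamma=1/2$, we show that the worst case lies strictly in between: it is $\tilde\Theta(d^{1/4}\sqrt T+d)$.

The upper bound comes from a black-box reduction that advances any bandit policy by about $\sqrt d$ steps per round trip of feedback. A good policy mostly plays options whose means are close to the best one, so the distribution of its feedback can be guessed. We run the policy ahead on guessed rewards. We then correct the guesses, all at once, with a random-walk test that restores the true distribution and rarely changes a guess.

The lower bound comes from a search problem in which $s$ sequential observations make progress of order $s$, while $s$ simultaneous observations make progress of only about $\sqrt s$. A branching-process argument then shows that a critically loaded server pays for its rounds of feedback with idle time.

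Section 2 discusses related work, and Section 3 defines the model. Section 4 describes the algorithm, Section 5 gives its guarantees, and Section 6 gives the lower bounds. Section 7 closes with limitations and open questions. All proofs are in the E-Companion.

## 2. Literature Review

Our work draws on three lines of research.

The first is learning rewards in queueing systems. Hsu et al. (2022) and Kim and Vojnovic (2021) hold jobs in a central pool, so feedback does not wait behind a server's backlog. Server-side queues with one unknown mean per server or per pair are studied by Sun and Zhao and by Fu and Modiano (2023); see also van Kempen et al. (2024). Lykouris and Weng (2024) study congestion-delayed feedback from human reviewers. These papers treat particular reward models, whereas we seek the largest slowdown over reward models. Our routing rule is the standard drift-plus-penalty rule (Neely 2010). Wu et al. (2026) combine it with learning and prove a pathwise queue bound similar to our Theorem 1.

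The second is online learning with delay. The closest result is that of Joulani et al. (2013), who extend Weinberger and Ordentlich (2002). By running $d$ copies of a policy with a concave regret bound $\rho$, they obtain regret $d\rho(T/d)$, which is $d^{1-\gamma}T^\gamma$ when $\rho(T)=T^\gamma$. To our knowledge, this was the best bound that needs nothing beyond learnability of the class. We replace the factor $d^{1-\gamma}$ by its square root when $d\le T^{2(1-\gamma)/(2-\gamma)}$, and show that this is optimal up to logarithms.

Additive delay penalties are known under further structure: finitely many arms (Joulani et al. 2013), linear rewards (Schlisselberg et al. 2026), or a policy that uses few batches, as under small eluder dimension (Yang et al. 2023). Theorem 3 shows that some structure is necessary. Levy et al. (2025) prove a multiplicative lower bound in a model with adversarial contexts. Our environment is stationary and has no contexts.

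The third line supplies techniques. Drafting and then verifying is the principle of speculative decoding (Leviathan et al. 2023, Chen et al. 2023) and of parallel sampling (Anari et al. 2024). There the verifier can compute the target probabilities, while ours can only sample them and pays regret for each sample. Our test is a linear Bernoulli factory (Keane and O'Brien 1994, Huber 2016), built from a ballot-type identity (Takács 1967) so that it needs few rounds and incurs little regret. Our hard class is a noisy relative of the random-tree search problem of Karp and Pearl (1983).

## 3. Model

There are $I$ job types, $J$ servers and $T$ time slots. The number of type $i$ jobs arriving at the start of a slot is Poisson with mean $\lambda_i$, independently across types and slots. Let $\Lambda(t)$ be the total number of arrivals in slot $t$. We assume $\lambda:=\sum_i\lambda_i<J$.

Jobs are booked one at a time on arrival. A booking names a server $j$ and an option $a$ from a countable menu $\mathcal A$, and it cannot be changed. Each server completes one job per slot, in order of booking. If $\Gamma_j(t)$ jobs are booked with server $j$ in slot $t$, its queue length obeys
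$$Q_j(1)=0,\qquad Q_j(t+1)=\max\{Q_j(t)+\Gamma_j(t)-1,\,0\}.\tag{1}$$

A type $i$ job booked with $(j,a)$ yields an independent Bernoulli reward with mean $f_{ij}(a)$. Each $f_{ij}$ is an unknown member of a known class $\mathcal F$ of functions from $\mathcal A$ to $[r_*,1]$, where $r_*>0$ is known. A menu with one option gives the model of Sun and Zhao. With $r_{ij}:=\sup_af_{ij}(a)$, the benchmark is the static planning problem
$$R^*:=\max\Big\{\sum_{i,j}\lambda_ip_{ij}r_{ij}\ :\ \sum_i\lambda_ip_{ij}\le1\ \ \forall j,\quad \sum_jp_{ij}=1\ \ \forall i,\quad p\ge0\Big\}.\tag{2}$$
The regret of a policy is $TR^*$ minus the expected reward of the jobs completed by the end of slot $T$.

Under *completion feedback*, a reward is observed at the end of the slot in which the job is served. Under *instant feedback*, it is observed right after booking, although it is still earned only at completion. Let $\mathrm{Reg}^{\rm comp}(T)$ and $\mathrm{Reg}^{\rm inst}(T)$ be the respective minimax regrets, where the worst case is over $(f_{ij})$. Policies may be randomized and may know the horizon.

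We measure the difficulty of $\mathcal F$ by a *stand-alone problem* with no queue. A learner makes $N$ plays $a_1,\dots,a_N$ against one unknown $f\in\mathcal F$. The Bernoulli reward of play $m$ can be used from play $m+d$ onward, so $d=1$ is the ordinary bandit problem. Write $f^*:=\sup_af(a)$, and call $\Delta(a):=f^*-f(a)$ the gap of $a$. Let $\mathfrak R_d(N)$ be the minimax value of $\mathbb E\sum_{m\le N}\Delta(a_m)$.

**Definition 1.** For $\gamma\in[1/2,1)$, the class $\mathcal F$ is *$\gamma$-learnable* if $\mathfrak R_1(n)=\tilde O(n^\gamma)$. Policies that attain this bound are called *base policies*.

Finite and fixed-dimensional linear classes are $1/2$-learnable, and nonparametric classes give larger $\gamma$. Throughout, $\tilde O$ hides powers of the logarithm of the horizon, and horizons are taken sufficiently large. Hidden constants may depend on $I,J,(\lambda_i),r_*,\gamma$ and the constants in Definition 1. They do not depend on $d$ or on the true reward functions. Logarithms are natural unless marked otherwise.

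For a $\gamma$-learnable class and each $\varepsilon\in[1/N,1]$, we can fix an integer $n_\varepsilon$ and a base policy for horizon $n_\varepsilon$ such that, for all $f\in\mathcal F$,
$$\varepsilon^{-2}\le n_\varepsilon=\tilde O\big(\varepsilon^{-1/(1-\gamma)}\big),\qquad \mathbb E\sum_{s\le n_\varepsilon}\Delta(a_s)\le\frac{\varepsilon n_\varepsilon}{16}.\tag{3}$$

## 4. Main Algorithm

The algorithm has three layers. The top layer routes jobs. Each pair $(i,j)$ has its own learner for the stand-alone problem, which at all times displays a next option and an optimistic index $u_{ij}\in[0,1]$. An integer parameter $V$ controls the queue lengths.

> **Algorithm 1: Routing**
>
> Start one copy of Algorithm 2 per pair, with $N=JT$. Use $d=3V$ under completion feedback and $d=1$ under instant feedback.
>
> For each type $i$ job arriving in slot $t$:
> 1. Choose a server $j$ that maximizes $u_{ij}-Q_j(t)/V$.
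> 2. Book the job with the next option of learner $(i,j)$. This is one play of that learner.
>
> If a learner runs out of plays or needs a reward that is not yet available, freeze all indices and options for the rest of the horizon.

The middle layer keeps an incumbent option $\hat a$ and halves its error in each phase. To *request* a list of plays means to make those plays and then play the incumbent $d-1$ times. After that, all the requested rewards are available.

> **Algorithm 2: Option learner**
>
> Given $1\le d\le N$, set $L=\lceil10\log N\rceil$ and
> $$\varepsilon_*=\max\big\{(\sqrt d/N)^{1-\gamma},\ (d/N)^{(1-\gamma)/\gamma}\big\}.$$
> Start with index $u=1$ and any incumbent. For $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon>\varepsilon_*$, run the following phase.
> 1. Set $\delta=\max\{\varepsilon,d^{-1/2}\}$ and $v=\min\{u+\delta,1\}$.
> 2. Run Algorithm 3 independently $L$ times. From each resulting history, take the option at a uniformly random step as a candidate.
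> 3. Request, in one list, $\lceil64L/\varepsilon^2\rceil$ plays of each candidate. A candidate with the highest sample mean $\hat\mu$ becomes the incumbent. Set $u=\min\{\hat\mu+\varepsilon/4,1\}$.
>
> After the last phase, keep the index fixed and play the incumbent.

The bottom layer emulates the base policy. It guesses that a reward is one with probability $v$. To restore the true mean $f(a)$, it must confirm such a guess with the unknown probability $f(a)/v$. The next lemma shows how. We write $x^-:=\max\{-x,0\}$.

**Lemma 1.** *Let $y_1,y_2,\dots$ be independent Bernoulli variables with mean $\mu$, where $0<\mu\le v\le1$. Let $S_m=\sum_{s\le m}(v-y_s)$, and let $U$ be independent and uniform on $(0,v)$. Then*
$$\mathbb P\Big(\min_{1\le s\le m}S_s>U\Big)=\frac1v\Big(v-\mu+\frac{\mathbb E[S_m^-]}m\Big),\qquad \mathbb E[S_m^-]\le\frac{\sqrt m}2.$$
*In particular, $\mathbb P(S_s\le U\text{ for some }s\ge1)=\mu/v$.*

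> **Algorithm 3: Emulation**
>
> Draw the internal randomness of the base policy in (3), so that it becomes a function of the history. Set $b=\lceil r_*/(8\delta)\rceil$. Starting from the empty history, repeat the following *block* until the history has $n_\varepsilon$ steps.
> 1. **Draft.** Run the base policy for $b$ more steps, or until step $n_\varepsilon$, feeding it independent Bernoulli$(v)$ guesses as rewards. No plays are made.
> 2. **Verify.** Open a *test* for each drafted step whose guess is one. Each test has its own $U$ and its own walk $S$, as in Lemma 1, formed from fresh rewards of the drafted option. For $m=1,2,4,\dots$, while some test is open, request in one list enough plays to give each open test $m$ rewards. An open test then closes and *confirms* if $\min_{1\le s\le m}S_s\le U$. Otherwise it closes and *overturns* if $v=1$, or $S_m\ge4\sqrt{mL}$, or $m\ge25L/\delta^2$.
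> 3. **Commit.** If no guess is overturned, add the whole draft to the history. Otherwise add it up to and including the first overturned step, change that step's reward to zero, and discard the rest.

For a near-optimal option, a guess is overturned with probability $O(\delta)$. Most tests close quickly, and a test uses only $\tilde O(1/\delta)$ plays on average. With $\delta=d^{-1/2}$, a block therefore emulates about $\sqrt d$ steps in $\tilde O(d)$ plays.

## 5. Analysis of the Main Algorithm

We first bound the queues, which justifies the choice $d=3V$. Let
$$G:=\max\Big\{0,\ \max_{1\le s\le t\le T}\sum_{\tau=s}^t(\Lambda(\tau)-J)\Big\}.$$

**Theorem 1.** *Suppose $\lambda<J$. Under the routing rule of Algorithm 1, with any indices in $[0,1]$,*
$$Q_j(t)\le2V+2J+1+3G\qquad\text{for all }j\text{ and all }t\le T+1.$$
*Moreover, $\mathbb P(G>x)\le Te^{-\kappa x}$ for all $x\ge0$, where $\kappa>0$ depends only on $\lambda$ and $J$.*

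We turn to the emulation. For the analysis, give each test an infinite sequence of rewards, of which it observes a prefix. Its *ideal verdict* is to confirm if and only if $S_s\le U$ for some $s\ge1$. The *idealized* algorithm closes tests by the same rule but commits according to the ideal verdicts. We call a phase *valid* if, at its start,
$$f^*\le u\le f(\hat a)+\varepsilon.\tag{4}$$

**Proposition 1.** *Let $\mathcal F$ be $\gamma$-learnable. Conditional on the past at the start of a valid phase, a run of the idealized Algorithm 3 has the following properties.*

*(i) Its history has the law of the base policy run on $f$ without delay.*

*(ii) The expected number of its plays is $O(Ln_\varepsilon\delta d)$.*

*(iii) The expected sum of the gaps of its plays is $O(\varepsilon Ln_\varepsilon\delta d)$.*

Part (iii) is the delicate one. After a wrong guess, the draft may wander into poor options that the base policy would never have tried, and these are tested too. The proof shows that poor options are dismissed cheaply, and charges their cost to the regret of the committed steps.

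**Proposition 2.** *Let $\mathcal F$ be $\gamma$-learnable, let $f\in\mathcal F$, and let $1\le d\le N$. Let $u_m$ and $a_m$ be the index and option of Algorithm 2 at play $m$. With probability at least $1-N^{-2}$, we have $u_m\ge f^*$ for all $m\le N$. Moreover,*
$$\mathbb E\sum_{m\le N}|u_m-f(a_m)|=\tilde O(N\varepsilon_*).$$

Combining these results with a drift argument gives our upper bounds.

**Theorem 2.** *Let $\mathcal F$ be a $\gamma$-learnable class with values in $[r_*,1]$, and suppose $\lambda<J$.*

*(i) For all $1\le d\le N$,*
$$\mathfrak R_d(N)=\tilde O\Big(d^{(1-\gamma)/2}N^\gamma+N(d/N)^{(1-\gamma)/\gamma}\Big).$$
*The first term dominates when $d\le N^{2(1-\gamma)/(2-\gamma)}$.*

*(ii) Fix $0<c\le2(1-\gamma)/(2-\gamma)$ and let $V=\lceil T^c\rceil$. Under completion feedback, the regret of Algorithm 1 is*
$$\tilde O\Big(\frac TV+V^{(1-\gamma)/2}T^\gamma+V\Big).\tag{5}$$
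*The choice $c=2(1-\gamma)/(3-\gamma)$ gives $\mathrm{Reg}^{\rm comp}(T)=\tilde O\big(T^{(1+\gamma)/(3-\gamma)}\big)$.*

*(iii) Under instant feedback, the choice $V=\lceil\sqrt T\rceil$ gives $\mathrm{Reg}^{\rm inst}(T)=\tilde O(T^\gamma)$.*

The first term of (5) is the payoff given up to keep queues short, and the last is the final backlog. The middle term is the cost of learning, multiplied by the slowdown factor $V^{(1-\gamma)/2}$.

## 6. Lower Bounds

We now show that the slowdown is real and that the exponent in Theorem 2(ii) cannot be improved.

### 6.1. A Hard Class

Fix $\gamma\in[1/2,1)$. For each integer $k\ge4$, let
$$\varepsilon_k=2^{-k},\qquad h_k=\Big\lceil\frac{100k}{1-\gamma}\,\varepsilon_k^{-1/(1-\gamma)}\Big\rceil.$$
Tree $k$ is the complete binary tree of depth $h_k$. Its leaves are the strings $x\in\{-1,1\}^{h_k}$, and its internal nodes are their proper prefixes. The menu is the disjoint union of all these trees.

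A labeling $\theta$ of tree $k$ assigns a sign $\theta_w$ to each internal node $w$. The *score* of a leaf is
$$H(x)=\sum_{s=1}^{h_k}x_s\,\theta_{(x_1,\dots,x_{s-1})},$$
and the leaf is *winning* if $H(x)\ge\varepsilon_kh_k$. One may think of a leaf as a protocol that works when sufficiently many of its choices are right. Define
$$f_{k,\theta}(a)=\begin{cases}\frac12+\varepsilon_k\theta_a&\text{if }a\text{ is an internal node of tree }k,\\ \frac12+3\varepsilon_k&\text{if }a\text{ is a winning leaf of tree }k,\\ \frac12&\text{otherwise.}\end{cases}$$
Let $\mathcal F_\gamma$ consist of all the functions $f_{k,\theta}$ and the constant function $1/4$. We may take $r_*=1/4$. The leaf that follows every label is winning, so under $f_{k,\theta}$ every option other than a winning leaf has a gap between $2\varepsilon_k$ and $4\varepsilon_k$.

**Lemma 2.** *The class $\mathcal F_\gamma$ is $\gamma$-learnable.*

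Without delay, it suffices to walk down the tree, sampling each node once and following the outcome. This walk cannot be parallelized efficiently. A *batched procedure* chooses each batch of plays using only independent randomness and the rewards of earlier batches.

**Proposition 3.** *Let $N\ge24$ and $k\ge\max\{4,\frac{1-\gamma}2\log_2N\}$, and let $\theta$ be uniformly random. Suppose a batched procedure makes at most $N$ plays against $f_{k,\theta}$ in at most*
$$24\,\varepsilon_k^{-2/(1-\gamma)}\,\frac{\log N}N$$
*batches. Then it plays a winning leaf with probability at most $1/4$.*

### 6.2. Rounds of Feedback Cost Idle Time

A platform chooses its own delays, so a bound for fixed delay is not enough. Consider a single job type with $\lambda=1$. Divide time into *epochs* $[\tau_m,\tau_{m+1})$, where
$$\tau_1=1,\qquad\tau_{m+1}=\tau_m+Q_1(\tau_m)+1.$$
A job booked with server 1 during an epoch is served in the last slot of that epoch at the earliest. Under completion feedback, its reward therefore cannot influence any booking in the same epoch.

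**Proposition 4.** *Suppose $I=1$ and $\lambda=1$. Let $M$ be the number of epochs that start by slot $T$, and let $Y$ be the number of slots up to $T$ in which server 1 is idle. Under every policy,*
$$\mathbb E[M]\le2(1+\mathbb E[Y])\log(T+1).$$

Together, the two propositions force the platform either to waste its best server or to miss its best option.

**Theorem 3.** *For every $\gamma\in[1/2,1)$, the $\gamma$-learnable class $\mathcal F_\gamma$ has the following properties.*

*(i) For $1\le d\le N$, we have $\mathfrak R_d(N)=\Omega\big(d^{(1-\gamma)/2}N^\gamma+d\big)$.*

*(ii) If $I=1$, $\lambda=1$ and $J\ge2$, then for all large $T$,*
$$\mathrm{Reg}^{\rm comp}(T)\ge\tfrac14\,T^{(1+\gamma)/(3-\gamma)}.$$

Part (i) matches Theorem 2(i), up to logarithms, when $d\le N^{2(1-\gamma)/(2-\gamma)}$. For $\gamma=1/2$ it matches for all $d\le N$. Part (ii) matches Theorem 2(ii). The same platform has regret $\tilde O(T^\gamma)$ under instant feedback, so the polynomial loss is caused by the timing of information alone.

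## 7. Concluding Remarks

We determined, up to logarithms, the largest slowdown that first-come, first-served queues can impose on learning in this model. The effect suggested by Sun and Zhao does occur in a stationary environment, even when overall utilization is low. It is also limited: no $1/2$-learnable class is pushed beyond regret $\tilde O(T^{3/5})$.

The lower bound is a worst-case statement. It uses a very large menu, options that are fixed at booking, and a server whose capacity equals demand. We do not claim a slowdown for every class or every arrival rate. The upper bound treats each job-server pair separately and assumes Bernoulli rewards.

Three questions seem worth pursuing. Which property of a class determines its own slowdown exponent? Do the same exponents hold when parameters are shared across pairs? How much of the loss can be recovered by letting some jobs jump the queue?

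## References

Anari N, Gao R, Rubinstein A (2024) Parallel sampling via counting. *Proc. ACM Symposium on Theory of Computing*.

Chen C, Borgeaud S, Irving G, Lespiau JB, Sifre L, Jumper J (2023) Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.

Fu X, Modiano E (2023) Optimal routing to parallel servers with unknown utilities—multi-armed bandit with queues. *IEEE/ACM Transactions on Networking*.

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research* 70(2).

Huber M (2016) Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25(4).

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *Proc. International Conference on Machine Learning*.

Kac M (1954) Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal* 21.

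Karp RM, Pearl J (1983) Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21.

Keane MS, O'Brien GL (1994) A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4(2).

Kim JH, Vojnovic M (2021) Scheduling servers with stochastic bilinear rewards. arXiv preprint.

Leviathan Y, Kalman M, Matias Y (2023) Fast inference from transformers via speculative decoding. *Proc. International Conference on Machine Learning*.

Levy O, Erez L, Cohen A, Mansour Y (2025) Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. *Advances in Neural Information Processing Systems*.

Lykouris T, Weng W (2024) Learning to defer in congested systems. arXiv:2402.12237.

Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems* (Morgan & Claypool).

Schlisselberg O, Zhang M, Mansour Y (2026) Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.

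Sun X, Zhao J. Congestion-aware matching and learning for service platforms. Working paper.

Takács L (1967) *Combinatorial Methods in the Theory of Stochastic Processes* (Wiley).

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2024) Learning payoffs while routing in skill-based queues. arXiv preprint.

Weinberger MJ, Ordentlich E (2002) On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48(7).

Wu S, Kher S, Smyth P (2026) Learning to assign prediction tasks to agents with capacity constraints. arXiv:2605.27999.

Yang Y, Zhong H, Wu T, Liu B, Wang L, Du SS (2023) A reduction-based framework for sequential decision making with delayed feedback. *Advances in Neural Information Processing Systems*.

# E-Companion

Besides standard martingale and concentration inequalities, we use one cited result, the formula of Kac (1954). If $X_s$ is a random walk with $X_0=0$ and i.i.d. integrable steps, then
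$$\mathbb E\max_{0\le s\le m}X_s=\sum_{s=1}^m\frac{\mathbb E[\max\{X_s,0\}]}s.$$

**Proof of Lemma 1.** Let $W_m=\min_{1\le s\le m}S_s$ and $K_m=\max_{0\le s\le m}(-S_s)$, so that $K_m=W_m^-$ for $m\ge1$. Since $W_m\le S_1\le v$,
$$v\,\mathbb P(W_m>U)=\mathbb E[\max\{W_m,0\}]=\mathbb E[W_m]+\mathbb E[K_m].$$
Splitting off the first step gives $\mathbb E[W_m]=v-\mu-\mathbb E[K_{m-1}]$. Kac's formula gives $\mathbb E[K_m]-\mathbb E[K_{m-1}]=\mathbb E[S_m^-]/m$. This proves the identity.

Since $\mathbb E[S_m]\ge0$, we have $\mathbb E[S_m^-]\le\mathbb E|S_m-\mathbb ES_m|\le\sqrt m/2$. The last claim follows by letting $m\to\infty$. $\square$

**Proof of Theorem 1.** Let $q(t)=\min_jQ_j(t)$, and note that $\Lambda(t)\le J+G$. We first show by induction that
$$Q_j(t)-q(t)\le V+J+G.\tag{EC.1}$$
This is clear at $t=1$, and it is clear at $t+1$ if $Q_j(t+1)=0$. Otherwise, (1) and $q(t+1)\ge q(t)-1$ give
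$$Q_j(t+1)-q(t+1)\le Q_j(t)-q(t)+\Gamma_j(t).$$
If $\Gamma_j(t)=0$, the induction hypothesis applies. If $\Gamma_j(t)>0$, then $Q_j(t)-q(t)\le V$, because indices lie in $[0,1]$. This proves (EC.1).

Now suppose $q(t)>0$, and let $s<t$ be the last slot with $q(s)=0$. All servers are busy in slots $s+1,\dots,t-1$. Hence
$$\sum_jQ_j(t)\le\sum_jQ_j(s)+J+\sum_{\tau=s}^{t-1}(\Lambda(\tau)-J)\le J(V+J+G)+J+G.$$
So $q(t)\le V+J+1+2G$ in every case. Adding (EC.1) gives the queue bound.

Since $\lambda<J$, there is $\kappa>0$ with $\lambda(e^\kappa-1)\le J\kappa$. For each $s$, the process $\exp(\kappa\sum_{\tau=s}^t(\Lambda(\tau)-J))$ is then a nonnegative supermartingale in $t$. The maximal inequality and a union bound over $s$ give the tail bound. $\square$

**Proof of Proposition 1.** In a valid phase, (4) implies that $\Delta(\hat a)\le\varepsilon$, that $v\ge f^*\ge r_*$, and that for every option $a$,
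$$v-f(a)\le\Delta(a)+2\delta,\qquad\text{and}\qquad v-f(a)\ge\Delta(a)+\delta\ \text{ if }v<1.\tag{EC.2}$$
We also have $\delta^{-2}\le d\le N$ and $b\le2/\delta$. We use the following lemma, which is proved after the proposition.

**Lemma EC.1.** *In a valid phase, conditional on the past and the draft, a test of option $a$ uses $O(L/(\Delta(a)+\delta))$ plays in expectation. Its verdict differs from the ideal verdict with probability at most $N^{-4}$.*

*Part (i).* A drafted step $s$ is committed exactly when no earlier step of its block is overturned. In that case the earlier guesses of the block equal their committed rewards. Thus $a_s$ is the option that the base policy chooses after the committed history. The guess and the test at step $s$ use fresh randomness. By Lemma 1, given that step $s$ is committed and given the preceding steps, its reward is one with probability $v\cdot f(a_s)/v=f(a_s)$. This proves (i).

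*Part (ii).* Write $n=n_\varepsilon$. By the same argument, a committed step is overturned with conditional probability $v-f(a_s)$. Every block commits $b$ steps, or commits an overturned step, or is the last block. By (i), (3) and (EC.2), the expected number of blocks is at most
$$\frac nb+n\Big(\frac\varepsilon{16}+2\delta\Big)+1=O(n\delta),$$
where we used $n\delta\ge1$.

A block makes at most $2+\log_2(25LN)=O(L)$ requests, so it contains $O(Ld)$ plays of the incumbent. By Lemma EC.1, its tests use $O(bL/\delta)=O(Ld)$ plays in conditional expectation. Summing over blocks proves (ii).

*Part (iii).* The incumbent has gap at most $\varepsilon$, so by (ii) its plays contribute $O(\varepsilon Ln\delta d)$.

For the tests, condition on the past and on the draft of a block. Let $\Delta_s$ be the gaps of the drafted options, and let $D$ be their sum. By Lemma EC.1, the expected sum of the gaps of the test plays is at most
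$$O(L)\sum_s\frac{\Delta_s}{\Delta_s+\delta}\le O(L)\min\{b,D/\delta\}=O(L/\delta)\min\{1,D\}.\tag{EC.3}$$

Given the draft, step $s$ is overturned with probability at most $(v-f(a_s))/v\le(\Delta_s+2\delta)/r_*$. Call step $s$ *early* if $\sum_{s'<s}\Delta_{s'}\le r_*/4$, where the sum is within the block. Since $b-1<r_*/(8\delta)$, a union bound shows that an early step is discarded with probability at most $\frac14+\frac14$. The gaps of the early steps sum to at least $\min\{r_*/4,D\}$. Therefore
$$\mathbb E\Big[\sum_{s\text{ committed}}\Delta_s\ \Big|\ \text{past, draft}\Big]\ge\frac{r_*}8\min\{1,D\}.\tag{EC.4}$$

Combine (EC.3) with (EC.4) and sum over blocks. The tests contribute at most $O(L/\delta)$ times the expected sum of gaps along the committed history. By (i) and (3), this is $O(\varepsilon Ln/\delta)$. Since $1/\delta\le\delta d$, part (iii) follows. $\square$

**Proof of Lemma EC.1.** If $v=1$, the test uses one play. The walk is then nondecreasing, so the verdict is ideal. Suppose from now on that $v<1$. Let $\xi=v-f(a)\ge\Delta(a)+\delta$ and $\bar m=25L/\delta^2$.

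The number of plays $\nu$ satisfies
$$\mathbb E[\nu]=1+\sum_{m=1,2,4,\dots}m\,\mathbb P(\nu>m).$$
We split the sum into three ranges.

- For $m<25L/\xi^2$, Lemma 1 gives $m\,\mathbb P(\nu>m)\le(m\xi+\sqrt m/2)/r_*$. These terms grow geometrically and sum to $O(L/\xi)$.
- For $25L/\xi^2\le m<\bar m$, we have $\mathbb E[S_m]\ge5\sqrt{mL}$. By Hoeffding's inequality, $\mathbb P(\nu>m)\le\mathbb P(S_m<4\sqrt{mL})\le e^{-2L}$. These terms sum to at most $2\bar me^{-2L}\le1$.
- For $m\ge\bar m$, the terms vanish.

This proves the first claim.

A confirmation always agrees with the ideal verdict. To handle overturning, consider the event that
$$|S_s-s\xi|\le\sqrt{sL}\ \text{ for all }s<\bar m,\qquad S_s>1\ \text{ for all }s\ge\bar m.$$
For $s\ge\bar m$ we have $s\xi-1\ge s\delta/2$. By Hoeffding's inequality, the event fails with probability at most
$$2\bar me^{-2L}+\sum_{s\ge\bar m}e^{-s\delta^2/2}\le50LNe^{-2L}+4Ne^{-12L}\le N^{-4}.$$

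Suppose the event holds and the test overturns at $m$. Then $S_s>U$ for all $s\le m$ and for all $s\ge\bar m$. If $m<\bar m$, then $S_m\ge4\sqrt{mL}$, which forces $\xi\ge3\sqrt{L/m}$. For $m<s<\bar m$ we then have $S_s\ge s\xi-\sqrt{sL}\ge2\sqrt{sL}>U$. So the ideal verdict also overturns. $\square$

**Proof of Proposition 2.** Run the idealized learner through all its phases, even if this takes more than $N$ plays.

*Validity is preserved.* Condition (4) holds initially. Consider a valid phase. By Proposition 1(i) and (3), the candidates are conditionally independent, and each has expected gap at most $\varepsilon/16$. By Markov's inequality, some candidate has gap at most $\varepsilon/8$, except with probability $2^{-L}$. By Hoeffding's inequality, all sample means in Step 3 are accurate to within $\varepsilon/8$, except with probability $2Le^{-2L}$. Outside these events, the new incumbent satisfies
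$$f^*\le\hat\mu+\varepsilon/4\le f(\hat a)+3\varepsilon/8.$$
Thus (4) holds with $\varepsilon/2$ in place of $\varepsilon$, except with probability at most $N^{-4}$.

*The good event.* Let $\mathcal E$ be the event that (4) is preserved in every phase and that the first $N$ tests all return their ideal verdicts. There are at most $N$ phases, since $\varepsilon_*\ge1/N$. By the previous paragraph and Lemma EC.1, $\mathbb P(\mathcal E^c)\le2N^{-3}\le N^{-2}$.

Every test makes a play before its block is committed. Hence, on $\mathcal E$, the real and idealized learners agree during the first $N$ plays, and $u_m\ge f^*$ for all $m\le N$.

*The cost of a phase.* In a valid phase, $0\le u-f(a)\le\varepsilon+\Delta(a)$ for every $a$. By Proposition 1, the expected sum of $u-f(a)$ over Step 2 is $O(\varepsilon L^2n_\varepsilon\delta d)$. Over Step 3 it is $O(L^2/\varepsilon+\varepsilon d)$. This is of no larger order, because $n_\varepsilon\ge\varepsilon^{-2}$, $\delta d\ge1$ and $n_\varepsilon\delta\ge1$.

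Since $\delta d\le\sqrt d+\varepsilon d$, (3) bounds the cost of the phase by
$$\tilde O\Big(\varepsilon^{-\gamma/(1-\gamma)}\sqrt d+\varepsilon^{-(2\gamma-1)/(1-\gamma)}d\Big).$$
Both terms are nonincreasing in $\varepsilon$, because $\gamma\ge1/2$. At $\varepsilon=\varepsilon_*$, each is at most $N\varepsilon_*$ by the definition of $\varepsilon_*$.

There are $O(\log N)$ phases. On $\mathcal E$, each play after the last phase costs at most $\varepsilon_*$. The event $\mathcal E^c$ contributes at most $N\cdot N^{-2}$. Adding these contributions proves the proposition. $\square$

**Proof of Theorem 2.** Whenever $u_m\ge f^*$, we have $\Delta(a_m)\le u_m-f(a_m)$. So (i) follows from Proposition 2. The statement about the dominant term follows by comparing the two quantities that define $\varepsilon_*$.

*An auxiliary system.* For (ii) and (iii), generate for each pair a stand-alone run of Algorithm 2, independently of the other pairs and of the arrivals. Extend each run beyond $N$ plays with index one and an arbitrary option. The auxiliary system routes by the rule of Algorithm 1, and gives the $m$th job of a pair the index, option and reward of the $m$th play of that pair's run. It never freezes.

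Suppose there are fewer than $N=JT$ arrivals and $G\le V/8$. Once $V\ge6J+4$, Theorem 1 gives
$$Q_j(t)+\Lambda(t)\le2V+3J+1+4G\le3V-1.$$
So fewer than $3V$ jobs of any pair are ever unfinished. Since service is in order of booking, every reward that a learner needs is available in time. The real and auxiliary systems then coincide.

The supposition fails with probability $o(T^{-2})$, by Chernoff's bound and Theorem 1. Both systems earn between $0$ and $JT$. It therefore suffices to analyze the auxiliary system.

*Drift.* Let $p^*$ solve (2). Let $\mathcal E'$ be the event that every learner $(i,j)$ always has index at least $r_{ij}$. This event is independent of the arrivals, and it fails with probability at most $IJN^{-2}$. If a type $i$ job is booked in slot $t$ with server $j$ at index $u$, then
$$u-\frac{Q_j(t)}V\ge\sum_{j'}p^*_{ij'}\Big(r_{ij'}-\frac{Q_{j'}(t)}V\Big)-\mathbf 1\{\mathcal E'\text{ fails}\}.$$
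Sum over jobs and take expectations. The arrivals in slot $t$ are independent of $Q(t)$, and $\sum_i\lambda_ip^*_{ij}\le1$. Hence
$$\mathbb E\sum_{\rm jobs}u\ge TR^*+\frac1V\sum_{t,j}\mathbb E\big[Q_j(t)(\Gamma_j(t)-1)\big]-O(1).\tag{EC.5}$$

By (1),
$$Q_j(t+1)^2\le Q_j(t)^2+2Q_j(t)(\Gamma_j(t)-1)+(\Gamma_j(t)-1)^2.$$
Also $\sum_j(\Gamma_j(t)-1)^2\le\Lambda(t)^2+J$. Telescoping shows that the double sum in (EC.5) is at least $-T(\lambda^2+\lambda+J)/2$.

*Conclusion.* By Proposition 2, replacing each index in (EC.5) by the mean reward of the booked option loses $\tilde O(N\varepsilon_*)$ on the first $N$ plays of the learners. There are at most $G$ further plays, and $\mathbb E[G]=O(\log T)$. By Theorem 1, the jobs unfinished at the end account for $O(V+\log T)$. The regret is therefore
$$O(T/V+V)+\tilde O(N\varepsilon_*).$$
With $d=3V$ and $V$ as in (ii), we have $N\varepsilon_*=O(V^{(1-\gamma)/2}T^\gamma)$, which gives (5). At $c=2(1-\gamma)/(3-\gamma)$, the first two terms of (5) have order $T^{(1+\gamma)/(3-\gamma)}$, and the third is smaller. With $d=1$, we have $N\varepsilon_*=N^\gamma$, which gives (iii). $\square$

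**Proof of Lemma 2.** A *descent* of a tree starts at the root, plays the current node once, and moves to child $+1$ if the reward is one and to child $-1$ otherwise. It ends at a leaf.

For horizon $n\ge2$, use the following policy. For $k'=4,5,\dots$, repeat these steps $\lceil\log_2n\rceil$ times: descend tree $k'$, and check the leaf reached by playing it $\lceil\varepsilon_{k'}^{-2}\log n\rceil$ times. As soon as the sample mean of a check exceeds $\frac12+\frac32\varepsilon_{k'}$, play that leaf for the rest of the horizon.

The constant function gives zero regret, so let $f=f_{k,\theta}$. A checked leaf has mean $1/2$ unless it is a winning leaf of tree $k$. By Hoeffding's inequality, each of the at most $n$ checks errs with probability at most $n^{-4}$.

In a descent of tree $k$, the terms of $H(x)$ are independent signs with mean $2\varepsilon_k$. The descent thus misses the winning leaves with probability at most $\exp(-\varepsilon_k^2h_k/2)\le1/2$.

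It follows that, with probability at least $1-2/n$, every play after the first $B=O(h_k\log^2n)$ is optimal. The regret is at most
$$4\varepsilon_k\min\{n,B\}+2.$$
If $2^k>n$, this is at most $6$. Otherwise $h_k=O(\varepsilon_k^{-1/(1-\gamma)}\log n)$, and
$$\varepsilon_k\min\{n,B\}\le\varepsilon_kB^{1-\gamma}n^\gamma=O\big(n^\gamma\log^{3(1-\gamma)}n\big).\qquad\square$$

**Proof of Proposition 3.** Write $\varepsilon=\varepsilon_k$, $h=h_k$ and $\ell=\log(24N^2)\le3\log N$. Let $M_0$ be the stated bound on the number of batches. The condition on $k$ gives $h\ge72\,\varepsilon^{-1/(1-\gamma)}\log N$. Consequently,
$$\varepsilon^2h\ge72\log N,\qquad72\,\ell M_0N\le h^2.\tag{EC.6}$$

Change the mean of every winning leaf to $1/2$. The original and changed environments can be coupled to agree until a winning leaf is first chosen. The probability of choosing one is therefore the same in both, and we work in the changed environment. We also condition on the procedure's own randomness.

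The likelihood now factorizes over nodes, so the labels remain independent given the observations. Let $\mu_w$ be the posterior mean of $\theta_w$. An observation $y\in\{-1,1\}$ at node $w$, where $-1$ encodes reward zero, changes $\mu_w$ to $(\mu_w+2\varepsilon y)/(1+2\varepsilon\mu_wy)$. The change is at most $2\varepsilon/(1-2\varepsilon)\le3\varepsilon$ in absolute value. Hence, for each fixed leaf $x$, the posterior score
$$\hat H(x)=\sum_{s=1}^hx_s\,\mu_{(x_1,\dots,x_{s-1})}$$
is a martingale that starts at zero and moves by at most $3\varepsilon$ per observation.

Condition on the past at the start of a batch of $s\ge1$ plays. The nodes played in the batch are now fixed. The change in $\hat H(x)$ over the batch depends on $x$ only through the deepest played internal node on its path, if there is one, and the direction that $x$ takes there. So there are at most $2s+1\le3N$ distinct changes to consider. By Azuma's inequality, all of them are at most $3\varepsilon\sqrt{2s\ell}$, except with probability $3Ne^{-\ell}=1/(8N)$.

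There are at most $N$ nonempty batches. So with probability at least $7/8$, this bound holds in every batch. In that case, the Cauchy–Schwarz inequality and (EC.6) show that at the start of every batch,
$$\max_x\hat H(x)\le3\varepsilon\sqrt{2\ell M_0N}\le\varepsilon h/2.\tag{EC.7}$$

Finally, consider a play of a leaf $x$ of tree $k$, and condition on the past at the start of its batch. Then $H(x)$ is a sum of $h$ independent signs, with total mean $\hat H(x)$. By Hoeffding's inequality and (EC.6),
$$\mathbb P\big(H(x)-\hat H(x)\ge\varepsilon h/2\ \big|\ \text{past}\big)\le e^{-\varepsilon^2h/8}\le\frac1{8N}.$$
Playing a winning leaf requires either a failure of (EC.7) or such a deviation at one of at most $N$ plays. Its probability is thus at most $\frac18+\frac18$. $\square$

**Proof of Proposition 4.** Extend the system beyond slot $T$ by booking no further jobs with server 1. Let $Z_m=Q_1(\tau_m)+1$ be the length of epoch $m$, and let $B_m$ be the number of jobs booked with server 1 during that epoch.

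The jobs already waiting occupy the first $Z_m-1$ slots of the epoch. If $B_m\ge1$, one new job is served in the last slot. If $B_m=0$, the last slot is idle, and we call the epoch *empty*. Thus $Z_{m+1}=\max\{B_m,1\}$. Moreover, $B_m$ is at most the number of arrivals in the epoch, which is Poisson with mean $Z_m$ given the past. Between empty epochs, the epoch lengths therefore behave like a thinned critical branching process.

Define $\sigma_0=1$ and $\sigma_{g+1}=1-e^{-\sigma_g}$. We claim that, given the past at the start of an epoch of length $z$, the probability that $g$ consecutive epochs starting with this one are all nonempty is at most $1-(1-\sigma_g)^z$. This is trivial for $g=0$. If it holds for $g$, then the probability for $g+1$ is at most
$$\mathbb E\big[1-(1-\sigma_g)^{B_m}\ \big|\ \text{past}\big]\le1-e^{-z\sigma_g}=1-(1-\sigma_{g+1})^z,$$
with the convention $0^0=1$. This proves the claim. The inequality $1-e^{-x}\le2x/(2+x)$ gives $1/\sigma_{g+1}\ge1/\sigma_g+1/2$, so $\sigma_g\le2/(g+2)$.

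Cut the sequence of epochs into *runs* after each empty epoch. Every run starts with an epoch of length one. Given the past at its start, a run contains in expectation at most
$$\sum_{g=0}^{T-1}\sigma_g\le2\log(T+1)$$
epochs that start by slot $T$. Every run but the first is immediately preceded by an idle slot, so at most $1+Y$ runs start by slot $T$. Whether a run starts by slot $T$ is known at its start. Summing over runs proves the bound. $\square$

**Proof of Theorem 3.** In both parts, $\theta$ is uniformly random. A lower bound on the average regret implies the same bound for some labeling.

*Part (i).* Take $k=\lceil(1-\gamma)\log_2(N/\sqrt d)\rceil$. Since $d\le N$, this meets the condition of Proposition 3 for large $N$. It also gives
$$\varepsilon_k^{-2/(1-\gamma)}\ge N^2/d,\qquad\varepsilon_k\ge\tfrac12(\sqrt d/N)^{1-\gamma}.$$
Grouping the plays into consecutive groups of $d$ turns any policy with delay $d$ into a batched procedure with $\lceil N/d\rceil\le24(N/d)\log N$ batches. With probability at least $3/4$, it never plays a winning leaf. Its regret is therefore at least
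$$\tfrac34\cdot2\varepsilon_kN\ge\tfrac34\,d^{(1-\gamma)/2}N^\gamma.$$

For the term $d$, take $k=4$. The first $d$ plays use no feedback, and by symmetry a fixed leaf is winning with probability at most $1/2$. These plays alone incur regret at least $d/16$.

*Part (ii).* Let $\beta=(1+\gamma)/(3-\gamma)$, $k=\lceil(1-\beta)\log_2T\rceil$ and $\varepsilon=\varepsilon_k$. Since $1-\beta=2(1-\gamma)/(3-\gamma)$, this $k$ meets the condition of Proposition 3 with $N=T$ for large $T$. It also gives
$$\varepsilon^{-2/(1-\gamma)}\ge T^{1+\beta},\qquad\varepsilon T\ge T^\beta/2.$$
Set $f_{11}=f_{k,\theta}$, and set $f_{1j}\equiv1/4$ for $j\ge2$. Then $R^*=\frac12+3\varepsilon$.

Fix a policy. Server 1 completes $T-Y$ jobs, so the expected number of jobs booked elsewhere is at most $\mathbb E[Y]$. Whether a job will be completed by slot $T$ is determined at booking, before its reward is drawn. Hence the regret is at least
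$$\mathbb E\Big[\sum_{\text{jobs completed by server 1}}\Delta(a)+\frac Y4\Big].\tag{EC.8}$$
If $\mathbb E[Y]\ge T^\beta$, we are done. Otherwise, Proposition 4 gives $\mathbb E[M]\le6T^\beta\log T$ for large $T$. By Markov's inequality,
$$\mathbb P(M>24T^\beta\log T)\le1/4.$$

Only the first $T$ jobs booked with server 1 can be completed within the horizon. Group these jobs by epoch. The bookings in an epoch depend only on the rewards of earlier groups, the arrivals, the policy's randomness and the rewards at other servers. The last three can be simulated without knowing $\theta$. The first $\lfloor24T^\beta\log T\rfloor$ groups thus form a batched procedure. By Proposition 3, they contain a winning leaf with probability at most $1/4$.

So with probability at least $1/2$, server 1 completes no job booked with a winning leaf. On that event, the quantity inside (EC.8) is at least $2\varepsilon(T-Y)+Y/4\ge2\varepsilon T$. It is always nonnegative, so the regret is at least $\varepsilon T\ge T^\beta/2$. $\square$
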